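# The Level of an Adaptive Test for Zero Mean under Asymmetric Errors

Claude

*Autonomous unpublished manuscript*

Let $y=f+\varepsilon$ be observed in $\mathbb R^n$, with independent centered errors. The adaptive sign-flip test of Durot and Rozenholc (2006) for $f=0$ has level $\alpha$ when the errors are symmetric, whatever their variances. We study its level without symmetry, for dyadic partitions with equal weights and $n$ a power of two. If the standardized errors have a bounded moment of order larger than two, the test is asymptotically valid when the ratio of the largest to the smallest variance is $o(\sqrt n)$, and its level tends to $1-e^{-\alpha}$ when the variances are equal. The exponent $1/2$ is sharp: for every asymmetric law with finite variance, multiplying fewer than $\log n$ variances by factors $n^{1/2+o(1)}$ can make the level tend to one. Heavy tails can have the opposite effect. For i.i.d. centered errors with unbalanced Pareto tails of index in $(1,2)$, the level tends to zero. Finally, adding a margin to the critical values makes the test asymptotically valid for arbitrary variances under the above moment condition. With bounded fourth moments, the modified test keeps the optimal adaptive rate for Hölder smoothness in $(1/4,1]$.

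*Key words:* adaptive test, sign-flip test, asymmetry, heteroscedasticity, heavy tails.

*2020 Mathematics Subject Classification:* 62G10, 62G09, 60F10.

## 1. Introduction

Consider the model $y=f+\varepsilon$, where $f\in\mathbb R^n$ is unknown and the $\varepsilon_i$'s are independent with mean zero. To test $H_0:f=0$, Durot and Rozenholc (2006) project $y$ onto the vectors that are constant on the blocks of a partition. They calibrate the norm of this projection by flipping the signs of the observations, and they combine about $\log_2 n$ partitions. The test adapts to the smoothness of $f$. Under symmetric errors, it keeps its level with no condition on variances or tails.

Their simulations also include a centered Pareto law of index $5/2$. At nominal level 5%, the estimated levels are 9.10%, 6.52% and 4.75% for $n=64$, $128$ and $256$. The authors give a heuristic explanation based on the central limit theorem. This raises the question studied here: is symmetry needed only for the finite-sample guarantee, or does the robustness of the test to unequal variances and heavy tails depend on it?

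For a single linear statistic, sign-flipping is asymptotically valid without symmetry under conditions of Lindeberg type; see Romano (1990), Hemerik *et al.* (2020) and Halkiewicz (2026). Härdle and Mammen (1993) justify the wild bootstrap for a single quadratic statistic. Horowitz and Spokoiny (2001) calibrate a maximum of such statistics under regularity conditions on the variance function, and Koike (2023) gives Gaussian approximations for many multilinear forms at once. All these results concern settings where a Gaussian approximation holds.

On the negative side, skewness limits the number of $t$-tests that can be calibrated simultaneously (Fan *et al.*, 2007). Wild bootstrap tests in linear models can also have size one under unrestricted heteroscedasticity (Pötscher and Preinerstorfer, 2023). That failure already occurs with Gaussian errors, for which the present test is valid at every $n$.

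We first confirm the heuristic of Durot and Rozenholc under a moment of order larger than two, provided the variance ratio is $o(\sqrt n)$. This part combines the invariance principle of Rotar' (1979) and Mossel *et al.* (2010) with the two-copy argument of Hoeffding (1952).

Our two main results lie outside the range of Gaussian approximation. For *every* asymmetric law with finite variance, a variance ratio $n^{1/2+o(1)}$ can make the test reject a true hypothesis with probability tending to one. In contrast, for i.i.d. centered errors with unbalanced Pareto tails of index in $(1,2)$, this probability tends to zero.

Both results come from the fact that the statistic is a sum of products of two errors, so that asymmetry enters through its square. Informally, the direction of the effect is the sign of $E\tanh(\lambda\varepsilon_1\varepsilon_2)$ at the relevant scale $\lambda$. Every asymmetric law with a mean has a scale at which this sign is positive, and unequal variances can select that scale. Pareto tails select scales at which it is negative.

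Section 2 recalls the test. Section 3 treats errors with finite variance and Section 4 treats heavy tails. Section 5 gives a modified test that needs no restriction on the variances. Section 6 contains the proofs.

## 2. The Testing Procedure

Throughout, $n=2^L$ with $L\ge2$, and $\alpha\in(0,1)$ is fixed.

**Notation:**

- For $j=0,\dots,L-1$, the partition $m_j$ divides $\{1,\dots,n\}$ into $D=2^j$ blocks of $b=n/D$ consecutive integers.
- $\|\cdot\|$ is the Euclidean norm, and $\Pi_j$ is the orthogonal projector onto the vectors that are constant on each block of $m_j$.
- $w$ is a vector of independent uniform signs, independent of $y$, and $wy=(w_iy_i)_{i\le n}$.
- For $y\in\mathbb R^n$,
$$Q_j(y)=\sum_{B\in m_j}\ \sum_{i,i'\in B,\ i<i'}y_iy_{i'}=\tfrac12\big(b\|\Pi_jy\|^2-\|y\|^2\big).$$

The test compares each $\|\Pi_jy\|^2$ with the conditional quantile of order $1-\alpha/L$ of $\|\Pi_j(wy)\|^2$. Since $\|wy\|=\|y\|$, its critical region is

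$$\min_{0\le j<L}p_j\le\frac\alpha L,\qquad\text{where } p_j=P\big(Q_j(wy)\ge Q_j(y)\mid y\big).\tag{1}$$

This is the test of Section 5 of Durot and Rozenholc (2006) for the equispaced design. We denote by $\pi_n$ the probability of (1) when $f=0$. For symmetric errors, $\pi_n\le\alpha$.

## 3. Level under Finite Variance

In this section, the errors have variances $\sigma_i^2\in(0,\infty)$, and their laws may depend on $n$. We set
$$\Gamma=\max_i\sigma_i^2\big/\min_i\sigma_i^2 .$$

### 3.1. Moderate heteroscedasticity

We assume that, for fixed $r\in(2,3]$ and $K<\infty$,

$$\text{the }\varepsilon_i\text{'s are independent},\qquad E\varepsilon_i=0,\qquad E|\varepsilon_i|^r\le K\sigma_i^r .\tag{2}$$

Let $\theta=(r-2)/42$. No attempt is made to optimize this exponent.

**Theorem 1.** *Under (2), there is a constant $C$, depending only on $r$ and $K$, such that*
$$\pi_n\le\alpha+C\big(\Gamma/\sqrt n\big)^\theta .$$
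*In particular, $\limsup\pi_n\le\alpha$ if $\Gamma=o(\sqrt n)$.*

**Theorem 2.** *If (2) holds and the variances are equal, then $\pi_n\to1-e^{-\alpha}$.*

Theorem 2 covers the Pareto law mentioned in the introduction. For that law, the level is therefore below $\alpha$ for all large $n$. The limit is 4.88% when $\alpha=5\%$.

### 3.2. Strong heteroscedasticity

**Theorem 3.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. with mean zero and variance one, and assume their law is not symmetric. There exist $\gamma<1$ and, for every large $n$, deterministic scales $\sigma_1,\dots,\sigma_n$ such that*
$$1\le\sigma_i^2\le\sqrt n\,\exp(L^\gamma),\qquad \big|\{i:\sigma_i\ne1\}\big|\le L^\gamma,$$
*and such that $\pi_n\to1$ for the errors $\varepsilon_i=\sigma_i\eta_i$.*

Theorems 1 and 3 together give the critical exponent.

**Corollary 1.** *Let the $\eta_i$'s be as in Theorem 3, with $E|\eta_1|^r<\infty$ for some $r>2$. Let $\pi_n(\kappa)$ be the supremum of $\pi_n$ over all errors $\sigma_i\eta_i$ with $\Gamma\le n^\kappa$. Then $\limsup\pi_n(\kappa)\le\alpha$ if $0\le\kappa<1/2$, and $\pi_n(\kappa)\to1$ if $\kappa>1/2$.*

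**Remarks.**

- The law in Theorem 3 may be bounded, have median zero, and share any given number of moments with the Gaussian law. Thus, among centered laws with finite variance, symmetry is necessary and sufficient for asymptotic validity under all scales.
- In Theorem 3, each variance is a vanishing fraction of the total, so $\sum\varepsilon_i$ is asymptotically Gaussian. The failure comes from the fine partitions, each of which gives a separate chance of false rejection.

## 4. Level under Heavy Tails

We now consider i.i.d. errors with a fixed law of infinite variance. The sums of such errors need not be asymptotically symmetric.

**Theorem 4.** *Let the $\varepsilon_i$'s be i.i.d. with mean zero. Assume that, as $t\to\infty$,*
$$t^aP(\varepsilon_1>t)\to c_+,\qquad t^aP(\varepsilon_1<-t)\to c_-,\tag{3}$$
*where $1<a<2$ and $c_+,c_-\in[0,\infty)$ are distinct. Then $\pi_n\to0$.*

The proof reduces each block to the product of its two largest entries. It uses the logarithmic factor in the tail of a product of Pareto variables, familiar from the study of sample covariances (Davis and Resnick, 1986). The exponential bound that follows is in the spirit of the self-normalized large deviations of Shao (1997).

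Condition (3) cannot be replaced by a moment condition of order less than two. This is shown by an example in the manner of Bahadur and Savage (1956).

**Proposition 1.** *There is a centered law with finite moments of all orders less than two for which i.i.d. errors give $\limsup\pi_n=1$.*

Our results leave open the boundary cases of tail index two and of finite variance with no higher moment. They also leave open asymmetric laws satisfying (3) with $c_+=c_-$.

## 5. A Test with a Margin

The false rejections in Theorem 3 are caused by a few large products. To discount them, let $h=\exp(\sqrt L)$ and reject $H_0$ if

$$\min_{0\le j<L}p_j^*\le\frac\alpha L,\qquad\text{where } p_j^*=P\Big(Q_j(wy)\ge Q_j(y)-h\max_iy_i^2\ \Big|\ y\Big).\tag{4}$$

The choice of $h$ is made for asymptotic purposes and is not tuned to small samples. Since $p_j^*\ge p_j$, this test keeps the nonasymptotic level $\alpha$ under symmetric errors.

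**Theorem 5.** *Under (2) and $f=0$, the probability of (4) is at most $\alpha+o(1)$, uniformly over the laws of the errors and over all positive variances.*

**Theorem 6.** *Assume the $\varepsilon_i$'s are independent and centered, with $E\varepsilon_i^4\le\mu^2$ and $f_i^2\le\mu$ for all $i$ and some $\mu>0$. Let $\beta\in(0,1)$. There is a constant $C_0$, depending only on $\alpha$ and $\beta$, such that (4) has probability at least $1-\beta$ whenever*
$$\|\Pi_jf\|^2\ge\frac2b\|f\|^2+C_0\,\mu\big(\sqrt{D\log L}+\log L\big)\tag{5}$$
*for some $j$ whose block size satisfies $b\ge h^2$.*

**Corollary 2.** *In the setting of Theorem 6, let $f_i=F(i/n)$, where $|F(x)-F(x')|\le R|x-x'|^s$ for some $s\in(1/4,1]$. There is a constant $C$, depending only on $\alpha,\beta,\mu,R$ and $s$, such that the power of (4) is at least $1-\beta$ whenever $n$ is large enough and*
$$\frac{\|f\|}{\sqrt n}\ge C\Big(\frac{\sqrt{\log\log n}}n\Big)^{2s/(1+4s)}.$$

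This is the optimal adaptive rate in the Gaussian model (Spokoiny, 1996; Gayraud and Pouet, 2005).

## 6. Proofs

The proofs of all lemmas are deferred to Section 6.8. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $j$. For a random variable $X$, we write $\|X\|_r=(E|X|^r)^{1/r}$.

By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum d_i\|_r^2\le C\sum\|d_i\|_r^2$. Applying this once or twice shows that, under (2),

$$\|X\|_r\le C\|X\|_2\quad\text{for }X=\sum_i a_i\varepsilon_i\ \text{ and for }\ X=\sum_{i<i'}a_{ii'}\varepsilon_i\varepsilon_{i'}.\tag{6}$$

### 6.1. Proof of Theorem 1

Fix $j$. Let $v=\operatorname{var}Q_j(\varepsilon)$, which is the sum of $\sigma_i^2\sigma_{i'}^2$ over the pairs lying in a common block. For a block $B$, let $V_B=\sum_{i\in B}\sigma_i^2$. Since $V_B^2\le2v+V_B\max_i\sigma_i^2$, we have

$$V_B\le\sqrt{2v}+\max_i\sigma_i^2.\tag{7}$$

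Let $g$ have independent $\mathcal N(0,\sigma_i^2)$ components, and set
$$\tau=\frac{\max_i\sigma_i^2}{\sqrt v},\qquad Z=\frac{Q_j(\varepsilon)}{\sqrt v},$$
$$H(t)=P\big(Q_j(g)\ge t\sqrt v\big),\qquad \hat H(t)=P\big(Q_j(w\varepsilon)\ge t\sqrt v\mid\varepsilon\big).$$
Under $H_0$, we have $p_j=\hat H(Z)$. The function $H$ is continuous, so for $u\in(0,1)$ we may choose $t(u)$ with $H(t(u))=u$.

**Lemma 1.** *Assume (2), allowing some $\sigma_i$'s to vanish provided $v>0$. For all $u\in(0,1)$ and $\delta\ge0$, with $C$ depending only on $r$ and $K$:*

*(a) $|P(Z\ge t(u))-u|\le C\tau^\theta$;*

*(b) the symmetric difference of $\{\hat H(Z)\le u\}$ and $\{Z\ge t(u)\}$ has probability at most $C\tau^\theta$;*

*(c) $P(\hat H(Z+\delta)\le u)\le u+C\tau^\theta+C\sqrt\delta$.*

There are $n(b-1)/2\ge nb/4$ pairs lying in a common block, so $\tau\le2\Gamma/\sqrt{nb}$. Apply (c) with $\delta=0$ and $u=\alpha/L$, and sum over $b=2,4,\dots,n$. The error terms form a geometric series, which gives the result. $\square$

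### 6.2. Proof of Theorem 2

We may take $\sigma_i=1$. Write $Z_j$ and $t_j$ for the quantities $Z$ and $t(\alpha/L)$ attached to $m_j$, and let $j_0=\lceil\sqrt L\rceil$. By Lemma 1, the indices $j<j_0$ contribute $o(1)$ to $\pi_n$, and

$$1-\pi_n=P(Z_j<t_j\text{ for all }j\ge j_0)+o(1).\tag{8}$$

The vector $(Z_j)_{j\ge j_0}$ is a sum of $2^{j_0}$ independent centered vectors, one for each block of $m_{j_0}$. By (6), each coordinate of each summand has $r$th absolute moment at most $C2^{-j_0r/2}$. Let $(N_j)_{j\ge j_0}$ be centered Gaussian with the same covariance as $(Z_j)_{j\ge j_0}$.

Approximate the indicator of an orthant, from above and from below, by a product of smooth steps of width $\delta\le1$. Replace the summands one at a time by Gaussian vectors with the same covariance. A second-order Taylor expansion shows that the orthant probabilities of $(Z_j)$ and $(N_j)$ differ by at most
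$$CL^4\delta^{-3}2^{-j_0(r/2-1)}+CL\delta .$$
For $\delta=L^{-4}$, this is $O(L^{-3})$. By Lemma 1(a), it follows that $P(N_j\ge t_j)=\alpha/L+O(L^{-3})$. Hence $t_j^2\sim2\log L$ uniformly in $j$, and $\prod_{j\ge j_0}P(N_j<t_j)\to e^{-\alpha}$.

For $j<j'$, the correlation of $N_j$ and $N_{j'}$ is
$$\rho_{jj'}=\Big(\frac{2^{L-j'}-1}{2^{L-j}-1}\Big)^{1/2}\le2^{-(j'-j)/2}.$$
These correlations are bounded away from one, so the normal comparison lemma (Leadbetter *et al.*, 1983, Section 4.2) gives
$$\Big|P(N_j<t_j\text{ for all }j)-\prod_jP(N_j<t_j)\Big|\le C\sum_{j<j'}\rho_{jj'}\exp\Big(-\frac{t_j^2+t_{j'}^2}{2(1+\rho_{jj'})}\Big).$$
The right-hand side is at most $L^{1-2/(1+2^{-1/2})+o(1)}$, which tends to zero. The result follows from (8). $\square$

### 6.3. Proof of Theorem 3

**Lemma 2.** *If $\eta_1,\eta_2$ are i.i.d., integrable and not symmetric, there is $\lambda>0$ such that $E\tanh(\lambda\eta_1\eta_2)>0$.*

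*Step 1: a rare event.* Fix such a $\lambda$, and let
$$G(x)=1+\tanh(\lambda x)=\frac{e^{\lambda x}}{\cosh(\lambda x)} .$$
Let $x_1,x_2,\dots$ be independent copies of $\eta_1\eta_2$, and set
$$\delta=\tfrac13\log EG(x_1)>0,\qquad m=\frac{E[G(x_1)\log G(x_1)]}{EG(x_1)} .$$
The number $m$ is finite because $0<G<2$, and $m\ge3\delta$ by Jensen's inequality. Define
$$k=\Big\lceil\frac{\log(2e^{2\lambda}L/\alpha)}{m-\delta}\Big\rceil,\qquad A=\Big\{\Big|\sum_{i\le k}\log G(x_i)-km\Big|\le k\delta\Big\}.$$

Under the law with density $\prod_{i\le k}e^{-3\delta}G(x_i)$, the variables $\log G(x_i)$ are i.i.d. with mean $m$. Under that law, $A$ has probability at least $1/2$ for large $L$. Undoing the change of measure gives

$$P(A)\ge\tfrac12e^{-k(m-2\delta)}\ge cL^{-\gamma_0},\qquad\gamma_0=\frac{m-2\delta}{m-\delta}<1.\tag{9}$$

Let $\xi_1,\dots,\xi_k$ be independent uniform signs. On $A$, Markov's inequality gives

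$$P\Big(\sum_{i\le k}\xi_ix_i\ge\sum_{i\le k}x_i-2\ \Big|\ x\Big)\le\frac{e^{2\lambda}}{\prod_{i\le k}G(x_i)}\le\frac\alpha{2L}.\tag{10}$$

Thus an event of probability much larger than $1/L$ looks, to the sign flips, like one of probability at most $\alpha/(2L)$.

*Step 2: the scales.* Fix $\gamma_0<\gamma_1<\gamma<1$, and let $N=\lceil L^{\gamma_1}\rceil$. For large $L$, we can choose $Nk$ distinct dyadic blocks of length $2^N$. Divide them into $N$ groups of $k$ blocks.

In each block of group $l$, give the variance
$$s_l=\sqrt n\,L^{2l}$$
to the two entries in positions $1$ and $2^{l-1}+1$. For $1\le l'\le N$, these two entries share a dyadic block of length $2^{l'}$ exactly when $l'\ge l$. All other variances equal one.

Since $k=O(\log L)$, we have $2Nk\le L^\gamma$ and $s_N\le\sqrt n\exp(L^\gamma)$ for large $L$, as required. We also have $2Nks_N\le n$.

*Step 3: rejection.* Let $s_lx_{l,1},\dots,s_lx_{l,k}$ be the products of the $k$ special pairs of group $l$. The $x_{l,i}$'s are independent copies of $\eta_1\eta_2$. Write
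$$Q_{L-l}(\varepsilon)=s_l\sum_ix_{l,i}+R_l,\qquad Q_{L-l}(w\varepsilon)=s_l\sum_i\xi_{l,i}x_{l,i}+R_l',$$
where $\xi_{l,i}$ is the product of the two signs attached to the pair. These are independent uniform signs.

Each remainder consists of the special pairs of earlier groups, the pairs with one special entry, and the pairs with none. These terms are orthogonal, so for large $L$,
$$ER_l^2=ER_l'^2\le k\sum_{l'<l}s_{l'}^2+2Nks_N2^l+n2^l\le(2k+4)L^{-4}s_l^2\le L^{-3}s_l^2 .$$
By Markov's inequality, with probability $1-O(NL^{-2})$ we have, for all $l\le N$,
$$|R_l|\le s_l\qquad\text{and}\qquad P(|R_l'|>s_l\mid\varepsilon)\le\frac\alpha{2L}.$$

Suppose these bounds hold and some group $l$ satisfies the event $A$. Then (10) gives $p_{L-l}\le\alpha/L$, and the test rejects. By independence and (9), the probability that no group satisfies $A$ is at most $\exp(-cNL^{-\gamma_0})$, which tends to zero. $\square$

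### 6.4. Proof of Theorem 4

The test is scale invariant, so we may assume $c_++c_-=1$. We need two lower bounds for random signs. Let
$$I(x)=x\tanh x-\log\cosh x=\int_0^x\frac{t}{\cosh^2t}\,dt .$$
This function is even, increases with $|x|$, and takes values in $[0,\log2]$.

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs.*

*(a) A multilinear polynomial in the $\xi_i$'s, of degree at most two and without constant term, is nonnegative with probability at least $c_0=1/324$.*

*(b) For real numbers $z_1,\dots,z_k$ and $\ell=\sum_iI(z_i)$,*
$$P\Big(\sum_i(\xi_iz_i-\log\cosh z_i)\ge\ell-2\sqrt\ell\Big)\ge\tfrac12e^{-\ell-2\sqrt\ell}.$$

*Step 1: a fixed partition.* Fix $j$ and let $n\to\infty$. By the stable central limit theorem, each block sum is $O_P(b^{1/a})$. The positive part of $Q_j(\varepsilon)$ is therefore $O_P(b^{2/a})$.

Fix $k\ge2$. The number of entries in the first block with $|\varepsilon_i|>(b/2k)^{1/a}$ is binomial, with mean tending to $2k$. It is at least $k$ with probability at least $1-2/k-o(1)$. On this event, condition on $w$ making $k$ of these entries positive, and apply Lemma 3(a) to the remaining signs. This gives
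$$P\Big(Q_j(w\varepsilon)\ge\binom k2(b/2k)^{2/a}\ \Big|\ \varepsilon\Big)\ge c_02^{-k}.$$
Since $\binom k2(2k)^{-2/a}\to\infty$, we obtain $\lim_k\limsup_nP(p_j<c_02^{-k})=0$. Hence

$$P(p_j\le\alpha/L)\to0\qquad\text{for every fixed }j.\tag{11}$$

*Step 2: one product per block.* Fix $M\ge1$, and let $T=Mn^{1/a}$ and $\Omega=\{\max_i|\varepsilon_i|\le T\}$. By (3), $\limsup P(\Omega^c)\le M^{-a}$. From now on, constants may depend on $M$.

Let $j\ge2$ and $B\in m_j$. Let $\mathbf 1_B$ be the indicator that all entries of $B$ are at most $T$ in absolute value. Let $x_B$ be $\mathbf 1_B$ times the product of the two entries of $B$ with largest absolute values, ties being broken at random. Set
$$\tilde Q=\sum_B\mathbf 1_B\sum_{i,i'\in B,\ i<i'}\varepsilon_i\varepsilon_{i'},\qquad X=\sum_B(x_B-Ex_B).$$
On $\Omega$, we have $\tilde Q=Q_j(\varepsilon)$.

**Lemma 4.** $E(\tilde Q-X)^2\le C(nb)^{2/a}$.

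Define the scale $a_j$ by
$$a_j^{\,a}=D\binom b2\log D .$$
Thus $a_j$ is of order $(nbj)^{1/a}$. Let $\kappa_+=c_+^2+c_-^2$ and $\kappa_-=2c_+c_-$, and set
$$\nu(\psi)=a\int_0^\infty\big(\kappa_+\psi(x)+\kappa_-\psi(-x)\big)x^{-1-a}\,dx .$$

**Lemma 5.** *Let $\psi$ be continuously differentiable, with $\psi(0)=0$ and $|\psi'(x)|\le C\min(|x|,1)$. As $j\to\infty$,*
$$D\,E\psi(\lambda x_B)=(\lambda a_j)^a\big(\nu(\psi)+o(1)\big),$$
*uniformly in $n\ge2^{j+1}$ and $\lambda a_j\in[1,\log^2j]$.*

*Step 3: an exponential moment.* For $q\ge1$, the function $\psi_q(x)=(1+\tanh x)^q-1-qx$ satisfies the conditions of Lemma 5. Moreover,
$$\nu(\psi_1)=a\,(c_+-c_-)^2\int_0^\infty(\tanh x-x)\,x^{-1-a}\,dx<0 .$$
By dominated convergence, we can fix $q>1$ with $\nu(\psi_q)<0$. Let
$$\Psi(\lambda)=\lambda X-\sum_B\log\cosh(\lambda x_B).$$
The blocks are independent and $1+z\le e^z$. So for large $j$ and $\lambda a_j\in[1,\log^2j]$,

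$$Ee^{q\Psi(\lambda)}=\prod_Be^{-q\lambda Ex_B}\,E\big(1+\tanh(\lambda x_B)\big)^q\le\exp\big(D\,E\psi_q(\lambda x_B)\big)\le1.\tag{12}$$

*Step 4: a small $p$-value makes $\Psi$ large.* Fix $\delta\in(0,1/3)$ with $q(1-3\delta)>1$, and let $\ell=(1-\delta)\log j$.

The sum $S(\lambda)=\sum_BI(\lambda x_B)$ is continuous in $\lambda$, and its terms are independent with values in $[0,1]$. By Lemma 5, its mean is bounded at $\lambda=1/a_j$ and is at least $c\log^2j$ at $\lambda=(\log^2j)/a_j$. Chernoff's bounds read
$$P(S\ge\ell)\le e^{-4\ell+(e^4-1)ES},\qquad P(S\le\ell)\le e^{\ell-(1-e^{-1})ES}.$$
So for large $j$, outside an event of probability $Cj^{-2}$, there is a random $\hat\lambda$ with
$$\hat\lambda a_j\in[1,\log^2j]\qquad\text{and}\qquad S(\hat\lambda)=\ell .$$
By Lemma 4, outside a further event of probability $Cj^{-2/a}\log^4j$, we have $|\tilde Q-X|\le a_j/\log^2j$. We work on $\Omega$ and outside these two events.

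Let $\xi_B$ be the product of the signs $w_i$ attached to the two largest entries of $B$. Given the data and the $\xi_B$'s, the difference $Q_j(w\varepsilon)-\sum_B\xi_Bx_B$ is a polynomial of the kind in Lemma 3(a) in the remaining free signs. Therefore
$$p_j\ge c_0\,P_\xi\Big(\sum_B\xi_Bx_B\ge\tilde Q\Big),$$
where $P_\xi$ is the probability over the $\xi_B$'s alone.

For large $j$, we have $\frac12c_0e^{-\ell-2\sqrt\ell}>1/j$. Lemma 3(b), applied to the numbers $\hat\lambda x_B$, then shows that $p_j\le1/j$ implies
$$\hat\lambda\tilde Q-\sum_B\log\cosh(\hat\lambda x_B)>\ell-2\sqrt\ell .$$
Since $\hat\lambda|\tilde Q-X|\le1$, this gives $\Psi(\hat\lambda)\ge(1-2\delta)\log j$ for large $j$.

Consider the grid of points $\lambda=(1-\delta)^{-k}/a_j$, $k\ge0$, with $\lambda a_j\le\log^2j$. It has $O(\log\log j)$ points, one of which lies in $[(1-\delta)\hat\lambda,\hat\lambda]$. The function $\Psi$ is concave and $\Psi(0)=0$, so $\Psi\ge(1-3\delta)\log j$ at that point. By (12) and Markov's inequality,
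$$P(\{p_j\le1/j\}\cap\Omega)\le Cj^{-2}+Cj^{-2/a}\log^4j+Cj^{-q(1-3\delta)}\log\log j$$
for all large $j$, uniformly in $n\ge2^{j+1}$.

The right-hand side is summable in $j$, and $\alpha/L\le1/j$ for $1\le j<L$. Use this bound for $j\ge J$ and (11) for $j<J$, then let $J\to\infty$. This gives $\limsup\pi_n\le M^{-a}$. As $M$ is arbitrary, $\pi_n\to0$. $\square$

### 6.5. Proof of Proposition 1

Let $t_1=2$ and $t_{k+1}=\exp(t_k^8)$. Let $Y$ take the value $t_k$ with probability $t_k^{-2}\log t_k$, and the value $0$ otherwise. All its moments of order less than two are finite. Take $\varepsilon_i=Y_i-EY$, where the $Y_i$'s are independent copies of $Y$.

Let $n$ be a power of two within a factor two of $t_k^2(\log t_k)^{-3/2}$, and let $k\to\infty$. With probability tending to one, all the $Y_i$'s are less than $t_k$.

The variables $Y_i\mathbf 1_{\{Y_i<t_k\}}-EY$ are bounded by $t_{k-1}$ in absolute value. Their mean is at most $-(\log t_k)/t_k\le-c\,t_{k-1}^2/\sqrt n$. By Chebyshev's inequality, $|\sum\varepsilon_i|\ge c\,t_{k-1}\|\varepsilon\|$ with probability tending to one. Hoeffding's inequality then gives $p_0\le2\exp(-c\,t_{k-1}^2)$. This is less than $\alpha/L$ for large $k$, because $L=O(t_{k-1}^8)$. $\square$

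### 6.6. Proof of Theorem 5

Let $A$ be the set of indices of the $L$ largest variances, and let $Y=\max_{i\in A}|\varepsilon_i|$. By Hölder's inequality and (2),
$$\tfrac34\le K^{2/r}P(|\varepsilon_i|\ge\sigma_i/2)^{1-2/r}.$$
So outside an event of probability $e^{-cL}$, we have $\sigma_i\le2Y$ for all $i\notin A$. We condition on values of $(\varepsilon_i)_{i\in A}$ for which this holds. All probabilities and norms below are conditional on these values.

Fix $j$. Let $\varepsilon'$ be $\varepsilon$ with the entries in $A$ set to zero, and let $v=\operatorname{var}Q_j(\varepsilon')$. Write
$$Q_j(\varepsilon)=Q_j(\varepsilon')+R,\qquad Q_j(w\varepsilon)=Q_j(w\varepsilon')+R'.$$
Each remainder contains at most $L^2$ products within $A$, and $L$ products of an entry of $A$ with a block sum outside $A$. By (7) applied to $\varepsilon'$,

$$\|R\|_2+\|R'\|_2\le C\big(L^2Y^2+LYv^{1/4}\big).\tag{13}$$

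- Assume $\sqrt v\le\sqrt h\,Y^2$. Then $\|Q_j(\varepsilon)-Q_j(w\varepsilon)\|_2\le CL^2\sqrt h\,Y^2$, so
$$E(1-p_j^*)\le P\big(Q_j(\varepsilon)-Q_j(w\varepsilon)>hY^2\big)\le CL^4/h .$$
Since $\alpha/L\le1/2$, it follows that $P(p_j^*\le\alpha/L)\le CL^4/h$.

- Assume $\sqrt v>\sqrt h\,Y^2$. Define $\tau$, $Z$ and $\hat H$ from $\varepsilon'$ as in Section 6.1, so that $\tau\le4h^{-1/2}$. Let $\delta=h^{-1/8}$. By (13), each of $|R|$ and $|R'|$ exceeds $\delta\sqrt v$ with probability at most $CL^4\delta^2$. So outside an event of probability $CL^4\delta$,
$$|R|\le\delta\sqrt v\qquad\text{and}\qquad P(|R'|>\delta\sqrt v\mid\varepsilon)\le\delta .$$
These bounds imply $p_j^*\ge p_j\ge\hat H(Z+2\delta)-\delta$. Lemma 1(c) then gives $P(p_j^*\le\alpha/L)\le\alpha/L+CL^4h^{-c}$.

Summing over $j$, the probability of (4) is at most $\alpha+CL^5h^{-c}+e^{-cL}$. The constants depend only on $r$ and $K$, and this bound tends to $\alpha$. $\square$

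### 6.7. Proof of Theorem 6 and Corollary 2

By scaling, take $\mu=1$. Let $j$ be as in (5), and set $\Delta=\sqrt{D\log L}+\log L$. We have
$$Q_j(y)=Q_j(f)+\sum_i\varepsilon_i\big(b(\Pi_jf)_i-f_i\big)+Q_j(\varepsilon).$$
Since $\|f\|^2\le b\|\Pi_jf\|^2/2$ by (5), it follows that

$$EQ_j(y)\ge\frac b4\|\Pi_jf\|^2,\qquad\operatorname{var}Q_j(y)\le Cb^2\big(\|\Pi_jf\|^2+D\big).\tag{14}$$

Write $2Q_j(wy)=w^TAw$, where $A$ is symmetric and block diagonal with zero diagonal. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P\big(w^TAw>C(\|A\|_F\sqrt x+\|A\|_{\rm op}\,x)\mid y\big)\le2e^{-x}\qquad\text{for all }x>0 .$$
Take $x=\log(2L/\alpha)$. The test then rejects as soon as $Q_j(y)$ exceeds
$$\Theta=C\big(\|A\|_F\sqrt x+\|A\|_{\rm op}\,x\big)+h\max_iy_i^2 .$$

As $Ey_i^2\le2$ and $Ey_i^4\le16$, we have
$$E\|A\|_F^2\le4nb,\qquad E\|A\|_{\rm op}\le E\max_B\sum_{i\in B}y_i^2\le2b+4\sqrt n,\qquad E\max_iy_i^2\le4\sqrt n .$$
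The assumption $b\ge h^2$ gives $\sqrt n\le b\sqrt D/h$. Also $x\le Ch$, so $E\Theta\le Cb\Delta$.

By (14) and the inequalities of Markov and Chebyshev, $Q_j(y)>b\|\Pi_jf\|^2/8\ge\Theta$ with probability at least $1-C/C_0$, for $C_0\ge1$. Here $C$ depends only on $\alpha$. This proves Theorem 6.

For Corollary 2, take $D$ within a factor two of $(n/\sqrt{\log L})^{2/(1+4s)}$. Since $s>1/4$, we have $b\ge\max(h^2,4)$ for large $n$. The Hölder condition gives $\|f-\Pi_jf\|^2\le nR^2D^{-2s}$, so
$$\|\Pi_jf\|^2-\frac2b\|f\|^2\ge\frac12\|f\|^2-nR^2D^{-2s}.$$
Both $nD^{-2s}$ and $\Delta$ are of order $n(\sqrt{\log L}/n)^{4s/(1+4s)}$. Hence (5) holds when the constant in the corollary is large enough. $\square$

### 6.8. Proof of the lemmas

We use two classical inequalities.

**Carbery–Wright inequality** (2001). If $X$ is a polynomial of degree two in a Gaussian vector and $\operatorname{var}X=1$, then $P(|X-t|\le\delta)\le C\sqrt\delta$ for all $t$ and $\delta>0$, with an absolute constant $C$.

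**Bonami's inequality** (1970). If $X$ is a polynomial of degree at most two in independent uniform signs, then $\|X\|_4\le3\|X\|_2$.

*Proof of Lemma 1.* We may assume $\tau\le1$. For $i\in B$, let $\iota_i=\sigma_i^2(V_B-\sigma_i^2)/v$. These numbers sum to $2$, and $\iota_i\le3\tau$ by (7).

Let $w'$ be an independent copy of $w$. Let $(U,U')$ be one of the pairs of vectors $(\varepsilon,\varepsilon)$, $(w\varepsilon,w\varepsilon)$ and $(w\varepsilon,w'\varepsilon)$. Let $\varphi$ be a product of two smooth steps of width $d\le1$, and consider
$$E\varphi\big(Q_j(U)/\sqrt v,\ Q_j(U')/\sqrt v\big).$$
Replace the pairs $(U_i,U_i')$, one at a time, by centered Gaussian pairs with the same covariance. In the third case, the two resulting Gaussian vectors are independent.

Each argument of $\varphi$ is affine in the pair being replaced, with coefficients independent of that pair. The Taylor terms of order at most two therefore cancel in expectation. For an increment $z$, the remainder is at most $Cd^{-3}\min(|z|^2,|z|^3)\le Cd^{-3}|z|^r$. By (6), $E|z|^r\le C\iota_i^{r/2}$. The total change is thus at most $Cd^{-3}\tau^{r/2-1}$.

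By the Carbery–Wright inequality, replacing the smooth steps by indicators costs at most $C\sqrt d$. Taking $d=\tau^{(r-2)/7}$, we obtain, uniformly in $t$,

$$|P(Z\ge t)-H(t)|+|E\hat H(t)-H(t)|+|E\hat H(t)^2-H(t)^2|\le C\tau^{3\theta}.\tag{15}$$

This proves (a). It also gives $E(\hat H(t)-H(t))^2\le C\tau^{3\theta}$, so that $P(|\hat H(t)-H(t)|\ge\tau^\theta)\le C\tau^\theta$.

Let $t'=t(u+\tau^\theta)$ and $t''=t(u-\tau^\theta)$, with $t'=-\infty$ if $u+\tau^\theta\ge1$ and $t''=+\infty$ if $u\le\tau^\theta$. Apply the last bound at $t'$ and $t''$ when they are finite. Since $\hat H$ is nonincreasing, outside an event of probability $C\tau^\theta$ we have, for all real $z$,
$$z\ge t''\ \Longrightarrow\ \hat H(z)\le u\ \Longrightarrow\ z\ge t'.$$
Part (b) follows, because $t'\le t(u)\le t''$ and $P(t'\le Z<t'')\le C\tau^\theta$ by (15). Part (c) follows from (15) and the bound $H(t'-\delta)\le u+\tau^\theta+C\sqrt\delta$. $\square$

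*Proof of Lemma 2.* For $z\in(0,1)$ and real $x$,
$$\int_0^\infty\tanh(\lambda x)\,\lambda^{-1-z}\,d\lambda=c_z\operatorname{sgn}(x)|x|^z,\qquad\text{with }0<c_z<\infty .$$
Let $\chi(z)=E[\operatorname{sgn}(\eta_1)|\eta_1|^z]$. By Fubini's theorem and independence,
$$\int_0^\infty E\tanh(\lambda\eta_1\eta_2)\,\lambda^{-1-z}\,d\lambda=c_z\,\chi(z)^2 .$$

If the lemma were false, $\chi$ would vanish on $(0,1)$. It is analytic in the strip $0<\operatorname{Re}z<1$, so it would also vanish on the line $\operatorname{Re}z=1/2$. The two finite measures
$$A\mapsto E\big[|\eta_1|^{1/2};\ \pm\eta_1>0,\ \log|\eta_1|\in A\big]$$
would then have the same Fourier transform. They would be equal, and $\eta_1$ would be symmetric. $\square$

*Proof of Lemma 3.* (a) Let $X$ be the polynomial, which we may assume nonzero. The inequalities of Hölder and Bonami give $\|X\|_1\ge\|X\|_2^3/\|X\|_4^2\ge\|X\|_2/9$. Since $EX=0$, we have $EX_+=\|X\|_1/2$. Hence $P(X>0)\ge(EX_+)^2/EX^2\ge1/324$.

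(b) Let $Y=\sum_i(\xi_iz_i-\log\cosh z_i)$. Under the law with density $e^Y$, the signs remain independent. Under that law, $Y$ has mean $\ell$ and variance $\sum_iz_i^2/\cosh^2z_i$, which is at most $2\ell$ by the integral formula for $I$. The event $\{|Y-\ell|\le2\sqrt\ell\}$ therefore has probability at least $1/2$ under that law. On this event, the density is at most $e^{\ell+2\sqrt\ell}$, which gives the result. $\square$

*Proof of Lemma 4.* Write $|\varepsilon_i|=\zeta(U_i)$, where the pairs $(\varepsilon_i,U_i)$ are i.i.d., $U_i$ is uniform on $(0,1)$, and $\zeta$ is the nonincreasing quantile function of $|\varepsilon_1|$. Use the $U_i$'s to break ties. By (3), $\zeta(u)\le Cu^{-1/a}$, and $\zeta(u)\le T$ implies $u\ge c/n$.

Fix a block $B$. Let $u_1<u_2$ be its two smallest $U_i$'s, and let $e_1,e_2$ be the corresponding errors. Given these, the other $b-2$ errors are i.i.d. with the law of $\varepsilon_1$ given $U_1>u_2$. Let $\mu_1$ and $\mu_2$ be the first two moments of that law. Because $E\varepsilon_1=0$,
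$$|\mu_1|\le Cu_2^{1-1/a},\qquad\mu_2\le Cu_2^{1-2/a}.$$
For $u_2\le1/2$, this follows by integrating $\zeta$ over $(0,u_2)$ and $\zeta^2$ over $(u_2,1)$. For $u_2>1/2$, it holds because the conditional law is bounded by $\zeta(1/2)$.

Let $S$ be the sum of these $b-2$ errors, let $W$ be the sum of their pairwise products, and put $z=bu_2$. Conditionally,
$$ES^2\le b\mu_2+b^2\mu_1^2\le Cu_2^{-2/a}(z+z^2),$$
$$EW^2\le b^2\mu_2^2+b^3\mu_2\mu_1^2+b^4\mu_1^4\le Cu_2^{-4/a}(z^2+z^4).$$

The contribution of $B$ to $\tilde Q-\sum_Bx_B$ is $r_B=\mathbf 1_B\,((e_1+e_2)S+W)$. Its conditional second moment is at most
$$C\,\mathbf 1_{\{u_1\ge c/n\}}\,(u_1u_2)^{-2/a}(z+z^4).$$
The density of $(u_1,u_2)$ is $b(b-1)(1-u_2)^{b-2}\le Cb^2e^{-z}$. Integrating,
$$D\,Er_B^2\le CDb^2\,n^{2/a-1}\,b^{2/a-1}\int_0^\infty z^{-2/a}(z+z^4)e^{-z}\,dz\le C(nb)^{2/a}.$$
The last integral is finite because $a>1$.

Finally, $|E[\varepsilon_1;|\varepsilon_1|\le T]|\le CT^{1-a}$, so
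$$|E\tilde Q|\le CnbT^{2-2a}\le Cn^{2/a}/D\le C(nb)^{1/a}.$$
The lemma follows, since $\tilde Q-X=\sum_B(r_B-Er_B)+E\tilde Q$ and the blocks are independent. $\square$

*Proof of Lemma 5.* By (3) and integration by parts,
$$E\big[|\varepsilon_1|^a;\ t_1<|\varepsilon_1|\le t_2\big]\le C\big(1+\log(t_2/t_1)\big)\qquad\text{for }0<t_1<t_2.\tag{16}$$
Conditioning on $\varepsilon_1$, we deduce that
$$P\big(|\varepsilon_1\varepsilon_2|>t,\ |\varepsilon_1|\vee|\varepsilon_2|\le T\big)\le Ct^{-a}\big(1+\log_+(T^2/t)\big).$$
The ratio $T^2/a_j$ is of order $(D/j)^{1/a}$. A union bound over the pairs of a block therefore gives

$$D\,P(|x_B|>za_j)\le Cz^{-a}\big(1+j^{-1}\log_+(1/z)\big)\qquad\text{for all }z>0.\tag{17}$$

We next show that, uniformly in $z\in[1/j,j]$ and $n\ge2^{j+1}$,

$$D\,P(\pm x_B>za_j)=(\kappa_\pm+o(1))\,z^{-a}.\tag{18}$$

Let $t=za_j$, $t_1=j^3t/T$ and $t_2=T/j^3$. Then
$$t_1t_2=t,\qquad t_1\ge cj^2b^{1/a},\qquad a\log(t_2/t_1)=\log D+O(\log j).$$
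Consider the event $\{\varepsilon_1\varepsilon_2>t,\ |\varepsilon_1|\vee|\varepsilon_2|\le T\}$. By (16), the part of it where $|\varepsilon_1|\notin[t_1,t_2]$ has probability $O(t^{-a}\log j)$.

Given $\varepsilon_1=\pm x$ with $x\in[t_1,t_2]$, we have $t/x\in[t_1,t_2]$. The event then has conditional probability $(c_\pm+o(1))(x/t)^a$. Integration by parts also gives
$$E\big[|\varepsilon_1|^a;\ \pm\varepsilon_1\in[t_1,t_2]\big]=(c_\pm+o(1))\log D .$$
So the event, and also its part where $|\varepsilon_1|\in[t_1,t_2]$, has probability $(\kappa_++o(1))\,t^{-a}\log D$.

A union bound over the $\binom b2$ pairs gives the upper bound in (18) for the sign $+$. For the lower bound, keep the part where $|\varepsilon_1|\in[t_1,t_2]$, on which both entries are at least $t_1$ in absolute value. Require in addition that the other $b-2$ entries be less than $t_1$ in absolute value. This independent requirement has probability at least $1-Cbt_1^{-a}=1-o(1)$. The resulting events are disjoint for distinct pairs, and each implies $x_B>t$. The sign $-$ is treated in the same way, which proves (18).

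Finally,
$$E\psi(\lambda x_B)=\int_0^\infty\big[\psi'(x)P(\lambda x_B>x)-\psi'(-x)P(\lambda x_B<-x)\big]\,dx .$$
Multiply by $D(\lambda a_j)^{-a}$. By (18), the integrand converges to $(\kappa_+\psi'(x)-\kappa_-\psi'(-x))\,x^{-a}$ along any admissible sequence of values of $n$ and $\lambda$. By (17), it is bounded by
$$C\min(x,1)\,x^{-a}\big(1+\log_+(1/x)\big),$$
which is integrable because $1<a<2$. Dominated convergence and an integration by parts give the limit $\nu(\psi)$. $\square$
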